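# Approximate Hypothesis Testing by Simultaneous Rejection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained derivation of the sample complexity of Approximate Hypothesis Testing (AHT) on finite classes. The lower bound of Le Gouic, Graczyk, and Moser follows, with its exact constants, from one application of the arithmetic–geometric mean inequality. An upper bound follows from one union bound.**

**Their upper bound is false as stated: in total variation, it can be too small by a factor of order $|\mathcal H|/\ln|\mathcal H|$. Ours corrects it by replacing the number of hypotheses $|\mathcal H|$ with the largest number of confusable sets that share a hypothesis.**

***Index terms*—sample complexity, Bhattacharyya distance, hypothesis exclusion, list hypothesis testing.**

## I. Introduction

An AHT estimator observes independent samples from an unknown member $P$ of a finite class $\mathcal H$. It must return, with probability at least $1-\delta$, a distribution within distance $\varepsilon$ of $P$. We write $n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)$ for the number of samples this takes under the distance $d$.

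Two families of subsets of $\mathcal H$ govern the problem. The *clusters* $\mathfrak C$ are the maximal sets that fit into one $\varepsilon$-ball, and the *delta sets* $\mathfrak D$ are the minimal sets that do not. With $D_{\mathrm B}$ the multivariate Bhattacharyya distance, put

$$\beta:=\min_{\mathcal D\in\mathfrak D}D_{\mathrm B}(\mathcal D),\qquad \Delta:=\max_{P\in\mathcal H}\big|\{\mathcal D\in\mathfrak D:P\in\mathcal D\}\big|. \tag{1}$$

Le Gouic, Graczyk, and Moser [1, Theorem 1] state the lower bound (3) below, together with the upper bound

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\le\frac{\ln(1/\delta)+\ln|\mathcal H|}{\beta}. \tag{2}$$

Their argument is an outline.¹ It passes through two auxiliary testing problems, a lemma whose proof is omitted, and a reduction to a worst-case delta set. We work with the estimator directly, in two independent steps.

**Step 1** Whatever the samples, the estimate is wrong for some member of each delta set. Bounding a geometric mean above by an arithmetic mean turns this into the lower bound (Section III).

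**Step 2** Once the least likely members of every delta set are rejected, the remaining hypotheses fit into one ball. Bounding a geometric mean below by a minimum turns this into the upper bound (Section IV).

**Theorem 1.** For every finite class $\mathcal H$ and every $\delta\in(0,1)$,

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\ge\frac{\ln(1/\delta)-\ln|\mathfrak C|-1}{|\mathfrak C|\,\beta}, \tag{3}$$

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\le\left\lceil\frac{\ln(1/\delta)+\ln\Delta}{\beta}\right\rceil. \tag{4}$$

Up to rounding, (4) implies (2) whenever $\Delta\le|\mathcal H|$. This covers classical and composite hypothesis testing. We do not prove (2) in general, because it is false. Section V gives classes on which it fails by an unbounded factor, while (4) is tight up to a constant factor.

¹ Our statements about [1] concern the cited version. We have not consulted the text of the later proceedings version.

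## II. Problem Statement

Let $\mathcal P(\mathcal X)$ be the set of distributions on $\mathcal X$, let $\mathcal H\subseteq\mathcal P(\mathcal X)$ be finite, and let $\varepsilon\ge0$. The distance $d$ is symmetric and nonnegative, with $d(P,P)=0$. An estimator $\hat P:\mathcal X^n\to\mathcal P(\mathcal X)$ has the error events

$$\mathcal E_P:=\{\boldsymbol x\in\mathcal X^n:d(P,\hat P(\boldsymbol x))>\varepsilon\},\qquad P\in\mathcal H,$$

which are required to be measurable. The sample complexity $n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)$ is the least $n$ for which some estimator satisfies $P^n(\mathcal E_P)\le\delta$ for all $P\in\mathcal H$.

**Definition 1** *(Clusters and Delta Sets [1])*. A subset of $\mathcal H$ is *coverable* if it is contained in a ball

$$\mathcal B_\varepsilon(Q):=\{P\in\mathcal H:d(P,Q)\le\varepsilon\},\qquad Q\in\mathcal P(\mathcal X).$$

The family $\mathfrak C$ consists of the maximal coverable sets, and $\mathfrak D$ of the minimal noncoverable sets.²

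Let $\mu:=\sum_{P\in\mathcal H}P$. The multivariate Bhattacharyya distance is the negative logarithm of Matusita's affinity [2]:

$$D_{\mathrm B}(\mathcal D):=-\ln\int\prod_{P\in\mathcal D}\Big(\frac{\mathrm dP}{\mathrm d\mu}\Big)^{1/|\mathcal D|}\mathrm d\mu .$$

For the likelihoods $L_P(\boldsymbol x):=\prod_{i=1}^n\frac{\mathrm dP}{\mathrm d\mu}(x_i)$, integrating one coordinate at a time gives

$$\int\prod_{P\in\mathcal D}L_P^{1/|\mathcal D|}\,\mathrm d\mu^n=e^{-nD_{\mathrm B}(\mathcal D)}. \tag{5}$$

We assume throughout that $\mathcal H$ is not coverable, since otherwise there are no delta sets and no samples are needed. Singletons are coverable, so each delta set contains at least two distinct distributions. The equality case of the arithmetic–geometric mean (AM–GM) inequality then gives $\beta>0$. If $\beta=\infty$, the right-hand sides of (3) and (4) are read as $0$ and $1$, respectively.

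² Definition 2 of [1] is phrased in terms of minimal sets that are not balls. Its Table I and the proof of its Theorem 3 show that sets contained in no ball are meant. The two readings coincide in our counterexample.

## III. Single Rejection Testing

No ball contains a delta set, so every estimate implicitly rejects one of its members. The lower bound needs this fact for one delta set only.

**Proof of (3).** We may assume $\beta<\infty$. Choose $\mathcal D\in\mathfrak D$ with $D_{\mathrm B}(\mathcal D)=\beta$, and let $k:=|\mathcal D|$. Given an $n$-sample estimator whose error probabilities are at most $\delta$, define the weights

$$w_P:=1+\frac{\mathbb 1_{\mathcal E_P}}{k\delta},\qquad P\in\mathcal D.$$

Since $\mathcal D$ is not coverable, every $\boldsymbol x$ lies in $\mathcal E_P$ for some $P\in\mathcal D$. Hence $\prod_{P\in\mathcal D}w_P\ge1/(k\delta)$ everywhere. By (5) and AM–GM,

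$$\frac{e^{-n\beta}}{(k\delta)^{1/k}}\le\int\prod_{P\in\mathcal D}(w_PL_P)^{1/k}\,\mathrm d\mu^n\le\frac1k\sum_{P\in\mathcal D}\int w_PL_P\,\mathrm d\mu^n\le1+\frac1k\le e^{1/k}.$$

Taking logarithms,

$$nk\beta\ge\ln(1/\delta)-\ln k-1. \tag{6}$$

By minimality of $\mathcal D$, for each $P\in\mathcal D$ some cluster meets $\mathcal D$ in exactly $\mathcal D\setminus\{P\}$. These $k$ clusters are distinct. Thus $k\le|\mathfrak C|$, and (6) implies (3). ∎

**Remark 1.** Inequality (6) strengthens (3), as it involves the size of one delta set in place of the number of clusters. For $k=2$ it is, up to the additive constant, the classical Bhattacharyya lower bound on the error of a binary test [3]. That bound is usually derived by identifying the optimal test and applying the Cauchy–Schwarz inequality. The weights $w_P$ let us handle an arbitrary estimator directly.

## IV. Simultaneous Rejection Testing

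For the upper bound we reject explicitly, on all delta sets at once and with the same samples.

**Proof of (4).** Let $n\ge1$. Given $\boldsymbol x$, let each delta set reject those of its members whose likelihood $L_P(\boldsymbol x)$ is smallest. The set of hypotheses that are never rejected contains no delta set, so it is coverable. Output the center of a ball containing it. Fixing one center for each coverable set makes this rule measurable.

The estimator errs only if the true hypothesis $P$ is rejected by some $\mathcal D\ni P$. On that event,

$$L_P=\min_{Q\in\mathcal D}L_Q\le\prod_{Q\in\mathcal D}L_Q^{1/|\mathcal D|}.$$

The union bound and (5) therefore give

$$P^n(\mathcal E_P)\le\sum_{\mathcal D\in\mathfrak D:\,P\in\mathcal D}e^{-nD_{\mathrm B}(\mathcal D)}\le\Delta e^{-n\beta}. \tag{7}$$

This is at most $\delta$ when $n$ equals the right-hand side of (4). ∎

Theorem 1 is now proved. The next statement expresses (4) in terms of $|\mathcal H|$.

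**Corollary 1.** If every delta set has at most $r$ members, then

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\le\left\lceil\frac{\ln(1/\delta)+(r-1)\ln|\mathcal H|}{\beta}\right\rceil. \tag{8}$$

**Proof.** A delta set containing $P$ is determined by an $(r-1)$-tuple that lists its other members, with repetitions if necessary. Hence $\Delta\le|\mathcal H|^{r-1}$. ∎

**Example 1.** Suppose that the clusters are disjoint, as in classical and composite hypothesis testing. Every noncoverable set then contains two hypotheses from different clusters, and such a pair is itself noncoverable. Thus $r=2$, and (8) is (2) rounded up. The rounding is necessary. For two nearly singular hypotheses in different clusters and $\delta=1/4$, the right-hand side of (2) is less than one, yet a sample is needed.

**Remark 2.** Apart from [1], the closest work is that of Park and Lee [4]. They determine the exact asymptotic regret exponent of finite Bayesian decision problems in terms of "minimal incompatible subsets," which here are the delta sets. They start from the Bayes-optimal rule, apply the Edmonds–Fulkerson bottleneck theorem, and invoke the hypothesis exclusion exponent of Mishra, Nussbaum, and Wilde [5]. Their reduction carries a factor $|\mathcal H|2^{|\mathcal H|}$ [4, (33)]. Our rule rests on the same combinatorial fact as the bottleneck theorem. Using that fact to define the estimator removes the need for a prior or an optimal rule, and gives the minimax bound (7) with the factor $\Delta$.

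**Remark 3.** The ingredients of (7) have precedents. Rejecting the least likely hypothesis, and bounding the error by a geometric mean, is the achievability argument of [5]. A union bound over tuples with the multivariate Bhattacharyya distance appears in list decoding [6, Section 4]. Keeping the hypotheses that survive all pairwise tests is a standard device in the tradition of Le Cam and Birgé; see, e.g., [7, Section 3.3].

## V. List Hypothesis Testing

If the clusters are all subsets of a given size, AHT amounts to producing a list that contains the true hypothesis [8]. We disprove (2) with such an instance, in which each sample rules out just one hypothesis.

Fix an integer $s\ge2$ and let $\mathcal X=\{1,\dots,2s+1\}$. Let $P_i$ be uniform on $\mathcal X\setminus\{i\}$, and take

$$\mathcal H=\{P_i:i\in\mathcal X\},\qquad d(P,Q)=\max_{A\subseteq\mathcal X}|P(A)-Q(A)|,\qquad\varepsilon=\frac{s-1}{2s^2}.$$

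**Theorem 2.** For this instance, $\beta=\ln2$ and $\Delta=\binom{2s}{s}$. Moreover,

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\ge2s\ln(2-2\delta)\qquad\text{if }\delta<\tfrac12, \tag{9}$$

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\ge\log_2(1/\delta)+s-\log_2(2s+1)\qquad\text{if }\delta<\tfrac1{2s+1}. \tag{10}$$

**Proof.** Identify each hypothesis with its index. We first show that the balls are exactly the sets of size at most $s$.

The ball around a point mass is empty. If $1\le|S|\le s$, let $Q$ be the average of the $P_i$ with $i\in S$. Distinct hypotheses are at distance $1/(2s)$, so convexity gives $d(P_i,Q)\le(1-1/|S|)/(2s)\le\varepsilon$ for $i\in S$. For $j\notin S$, we have $d(P_j,Q)\ge Q(j)=1/(2s)>\varepsilon$. Hence $\mathcal B_\varepsilon(Q)=S$.

Conversely, suppose that $S\subseteq\mathcal B_\varepsilon(Q)$ with $|S|=s+1$. Since $P_j(j)=0$, we have $Q(j)\le\varepsilon$ for all $j\in S$. Any $i\in S$ then yields the contradiction

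$$\frac12=P_i(S\setminus\{i\})\le Q(S\setminus\{i\})+\varepsilon\le(s+1)\varepsilon=\frac{s^2-1}{2s^2}.$$

The delta sets are therefore the sets of size $s+1$, and $\Delta=\binom{2s}{s}$. The geometric mean of the mass functions in a delta set vanishes on its $s+1$ indices and equals $1/(2s)$ on the other $s$ symbols. It sums to $1/2$, so $\beta=\ln2$.

Now take an $n$-sample estimator whose error probabilities are at most $\delta$. At each of the $(2s+1)^n$ sequences $\boldsymbol x$, it is correct for at most $s$ hypotheses. Each of these gives $\boldsymbol x$ probability at most $(2s)^{-n}$. Summing the success probabilities over $\mathcal H$,

$$(2s+1)(1-\delta)\le s\Big(1+\frac1{2s}\Big)^n\le s\,e^{n/(2s)},$$

which implies (9).

For (10), let $N$ count the sequences with at most $s$ distinct symbols. Each has probability $(2s)^{-n}$ under at least $s+1$ hypotheses, and the estimator is wrong for at least one of these. Summing the error probabilities gives $(2s+1)\delta\ge N(2s)^{-n}$.

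If $n<s$, then $N=(2s+1)^n$, which contradicts $\delta<1/(2s+1)$. So $n\ge s$. Choosing the first $s$ symbols freely, and the others from an $s$-set containing them, shows that $N\ge(2s+1)^ss^{n-s}$. Hence $(2s+1)\delta\ge2^{s-n}$, which is (10). ∎

On this instance, (2) asserts that $\log_2(1/\delta)+\log_2(2s+1)$ samples suffice. For $s=10$ and $\delta=1/4$, this number is $\log_284<7$, whereas (9) shows that at least $9$ samples are needed. Restricting to small $\delta$ does not help. Since $10-2\log_221>1$, the same class violates (2), even after rounding up, for every $\delta<1/21$, by (10).

Finally, for $\delta=1/4$ and every $s\ge2$, the bounds (9) and (4) give

$$0.8\,s\le n^{\mathrm{AHT}}_{\varepsilon,1/4}(\mathcal H,d)\le\left\lceil2+\log_2\binom{2s}{s}\right\rceil\le2s+2. \tag{11}$$

Thus (4) is tight on these classes up to a constant factor, and no term of order $o(|\mathcal H|)$ can take the place of $\ln|\mathcal H|$ in (2).

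## References

[1] N. Le Gouic, R. Graczyk, and S. M. Moser, "Approximate Hypothesis Testing," HAL preprint hal-04929142, version 1, 2025.

[2] K. Matusita, "On the notion of affinity of several distributions and some of its applications," *Ann. Inst. Statist. Math.*, vol. 19, pp. 181–192, 1967.

[3] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. 15, pp. 52–60, 1967.

[4] H.-Y. Park and S.-H. Lee, "Optimal Regret Exponents for Bayesian Statistical Decision Problems," arXiv:2606.08895, 2026.

[5] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.*, vol. 114, art. 76, 2024.

[6] N. Merhav, "List decoding – random coding exponents and expurgated exponents," arXiv:1311.7298, 2013.

[7] A. Juditsky and A. Nemirovski, "Hypothesis Testing via Affine Detectors," arXiv:1604.02576, 2016.

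[8] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "Minimum probability of error of list M-ary hypothesis testing," *Inf. Inference*, vol. 12, pp. 1248–1266, 2023.
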